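# Why guided backpropagation ignores the classifier: an exact rate, with implications for sanity checks

Claude

*Autonomous unpublished manuscript*

## Abstract

A saliency map is meant to show why a network made its prediction. Guided backpropagation (GBP) produces sharp maps, yet experiments find that they barely change when the class is switched or the upper layers are randomized. Existing proofs cover one hidden layer, or other propagation rules whose matrices are nonnegative.

We give a proof for deep ReLU nets. It starts from the observation that GBP is the reversed net of Arora, Liang and Ma, with the forward activation pattern in place of dropout noise. For $L$ fully connected Gaussian layers of width $n$ we show:

(i) With probability $1-CLe^{-cn}$, *all* classifiers that could be placed on top, including trained and adversarial ones, give the same map up to an angle $C(\kappa+\epsilon)^L$. The constant $\kappa=0.734\ldots$ is optimal.

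(ii) This common map is the input plus isotropic noise.

(iii) The insensitivity survives any training that moves a fixed number of bottom layers by a small constant fraction of their spectral norm.

We also compute the map of a wide random convolutional net of any depth. It is the image multiplied by a positive local gain that does not depend on the class.

## 1 Introduction

Sending a signal backward through a network is a standard way to explain its output. The simplest choice is the gradient. Guided backpropagation (Springenberg et al., 2015), a variant of the deconvolution method of Zeiler and Fergus (2014), also discards the negative part of the backward signal at every ReLU. The resulting pictures are much cleaner.

An explanation should meet two minimal requirements. **Property (a):** it depends on which output is being explained. **Property (b):** it depends on the upper layers that compute this output. Empirically GBP has neither (Mahendran and Vedaldi, 2016; Nie et al., 2018). Its failure of (b) is a central finding of the "sanity checks" of Adebayo et al. (2018). The problem we address is to prove why this happens in a deep net.

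We use an idea from generative modeling. Arora, Liang and Ma (2015) reverse a ReLU layer by applying the transposed weights, a ReLU and a dropout mask. They show that a round trip through the same random-like weights consists of a coherent copy of the starting vector plus noise that averages out. A step of GBP consists of the same three operations, and together with the forward pass it also makes a round trip. Every layer therefore adds a copy of its own forward activation to the backward signal. This copy is the same for all classes, and it gradually replaces whatever came from above.

Two further ingredients are needed to handle all upper layers at once. They can supply any nonnegative signal on about $n/2$ units, including signals tailored to the weights below, for which the noise does not average out. We show that each step shrinks the *Gaussian width* of the set of possible signals by a constant factor, so that tailored signals eventually behave like typical ones. A local analysis then gives the exact exponential rate.

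### 1.1 Related Work and Notation

The closest work is that of Nie, Zhang and Patel (2018). For a random convolutional net with one hidden layer and many filters, they show that GBP approximately recovers the image. They treat deeper nets through a Gaussian approximation of the signal arriving from above. Their mechanism needs a first layer much wider than the patch it reads, and a random classifier. Theorem 4.1 makes image recovery rigorous at every depth. Theorem 3.1 identifies a second mechanism, due to depth, that needs neither assumption.

Sixt, Granz and Landgraf (2020) explain the failure of the $z^+$ rule by the convergence of products of nonnegative matrices to rank one. That argument does not cover GBP, whose step is nonlinear and whose matrices have about half their entries negative. A recent survey (Sarpong and Commey, 2026) still records the failure of GBP under randomization as an empirical finding.

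We condition on the forward pass as in Bolthausen (2014) and Bayati and Montanari (2011). Li and Nguyen (2019) analyze weight-tied autoencoders by such conditioning. Our recursion for two signals resembles the ordered phase of Poole et al. (2016). We also borrow the fact that near-maximizers of a Gaussian process form a set of small width (Ding, Eldan and Zhai, 2015).

**Notation:** $r$ is the ReLU, and $\|\cdot\|$ is the Euclidean or spectral norm. For $T\subset\mathbb R^n$ and a standard Gaussian vector $\gamma$, the Gaussian width is $w(T)=\mathbb E\sup_{b\in T}\langle\gamma,b\rangle$. We put $\omega(T)=w(T)/\sqrt n$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $Ce^{-cn}$. Here $C,c>0$ depend only on parameters declared fixed. Standard facts (T1)–(T7) are listed in Appendix D.

## 2 Single layer backward step

Fix a unit input $x\in\mathbb R^d$. Let $h_0=x$ and $h_\ell=r(W_\ell h_{\ell-1})\in\mathbb R^n$ for $1\le\ell\le L$. The weights are independent $\mathcal N(0,1)$ variables; their scale does not affect any direction. Let $D_\ell$ be the diagonal $0/1$ matrix of active units in layer $\ell$.

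Anything may sit above layer $L$, and we call it the *head*. Whatever the head and the output being explained, it hands down some vector $v\in\mathbb R^n$. GBP then computes

$$b_L=D_L\,r(v),\qquad b_{\ell-1}=D_{\ell-1}\,r(W_\ell^Tb_\ell),\qquad \mathrm{GBP}(v)=W_1^Tb_1 .$$

We call $v$ *admissible* if $b_L\ne0$. Otherwise the map is blank.

**Theorem 2.1 (Informal version of Lemmas 2.2–2.4).** *A backward step adds a copy of the forward activation to the signal. Repeated steps merge any two fixed signals, and each step shrinks the Gaussian width of any set of signals by a constant factor.*

### 2.1 Why random-like weights echo the forward pass

Take independent standard Gaussian vectors $z_\ell\in\mathbb R^n$ and matrices $G_\ell$. Put $e_0=x$ and $e_\ell=r(z_\ell)/\|r(z_\ell)\|$, and set

$$W_\ell^T=e_{\ell-1}z_\ell^T+(I-e_{\ell-1}e_{\ell-1}^T)G_\ell. \tag{1}$$

Given the lower layers, this is a standard Gaussian matrix, so (1) generates our model. The pre-activation of layer $\ell$ is a positive multiple of $z_\ell$. (If $r(z_\ell)=0$, take any unit vector for $e_\ell$. We count this event, of probability $2^{-n}$, as a failure.)

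We can now reveal the randomness from the top down. In one step, write $z$ for the upper vector, $z',e',D'$ for the lower objects, and $G$ for the matrix. Both $z'$ and $G$ are fresh. A vector or set is *known* if it depends only on the randomness revealed earlier, which includes $z$.

Rescale the step as $M=\sqrt{2/n}\,W^T$ and $\Phi(b)=D'r(Mb)$. W.o.p. $\|M\|\le3$. Define the *relevance* of a signal by $a(b)=\sqrt{2/n}\,\langle z,b\rangle$, using the vector $z$ of the signal's own layer. Then

$$Mb=\underbrace{a(b)\,e'}_{\text{signal}}+\underbrace{\sqrt{2/n}\,(I-e'e'^T)Gb}_{\text{noise}}. \tag{2}$$

Equivalently,

$$Mb=\sqrt{2/n}\,\big(s(b)\,r(z')+Gb\big),\qquad s(b)=\frac{\langle z,b\rangle-\langle e',Gb\rangle}{\|r(z')\|}. \tag{3}$$

In GBP every term $z_ib_i$ is nonnegative, so the signal in (2) adds up coherently. Discarding negative entries can only help it:

$$a(\Phi b)=\sqrt{2/n}\,\langle r(z'),r(Mb)\rangle\ \ge\ \sqrt{2/n}\,\|r(z')\|\cdot a(b). \tag{4}$$

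The factor multiplying $a(b)$ is close to $1$. Thus (4) gives a floor under the part of the signal that comes from the forward pass. The part that comes from the head has no such protection.

### 2.2 Formal statements for one step

The *state* of a pair $(b,\tilde b)$ consists of its relevances $(a,\tilde a)$ and its Gram matrix $Q$. Let $\zeta$ be the absolute value of a standard Gaussian, and let $(\xi,\tilde\xi)\sim\mathcal N(0,Q)$ be independent of $\zeta$. Put $Y=r(a\zeta+\xi)$ and $\tilde Y=r(\tilde a\zeta+\tilde\xi)$. The map $\mathcal S$ sends the state to the relevances $(\mathbb E\zeta Y,\mathbb E\zeta\tilde Y)$ and the Gram matrix of $(Y,\tilde Y)$ in $L^2$.

**Lemma 2.2 (One pair).** *Fix $R,\epsilon>0$. For known $b,\tilde b$ of norm at most $R$, w.o.p. the state of $(\Phi b,\Phi\tilde b)$ is within $\epsilon$ of $\mathcal S$ applied to the state of $(b,\tilde b)$.*

Call $\alpha=a(b)/\|b\|$ the *alignment* of $b$, and let $\Delta$ be the distance between $b/\|b\|$ and $\tilde b/\|\tilde b\|$. Define

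$$p(\alpha)=\frac12+\frac{\arctan\alpha}{\pi},\quad A(\alpha)=\frac1\pi+\alpha p(\alpha),\quad N(\alpha)=\sqrt{p(\alpha)+\alpha A(\alpha)},\quad F=\frac AN .$$

**Lemma 2.3 (The recursion).** *The map $\mathcal S$ multiplies the norm of a signal by $N(\alpha)$ and changes its alignment to $F(\alpha)$. It also satisfies*

$$\Delta_{\rm new}\le\frac{\sqrt{p(\alpha)}\,\Delta+2|\alpha-\tilde\alpha|}{N(\alpha)}. \tag{5}$$

*The function $F$ is increasing with values in $(0,1]$. Moreover $F(0)>0.45$, and $F'\le0.85$ on $[0.45,\infty)$. Hence $F$ has a unique fixed point $\alpha_*$. Iterating $\mathcal S$ drives $(\alpha,\tilde\alpha,\Delta)$ to $(\alpha_*,\alpha_*,0)$, uniformly over nonzero pairs.*

Write $p_*=p(\alpha_*)$ and $N_*=N(\alpha_*)$. Numerically,

$$\alpha_*\approx0.7244,\qquad p_*\approx0.6996,\qquad N_*\approx1.1390,\qquad \kappa:=\sqrt{p_*}/N_*\approx0.7343 .$$

Lemma 2.2 cannot be applied to all signals by a union bound, because there are too many of them. The next lemma removes this obstacle.

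**Lemma 2.4 (Strict contraction of width).** *There is an absolute constant $\chi<1$ with the following property. Fix $R,\epsilon>0$. For every known set $T$ in the ball of radius $R$, w.o.p.*

$$\omega(\Phi T)\le\chi\,\omega(T)+\epsilon .$$

The usual contraction principle gives only $\chi=1$. To improve it, write $r(y)=(y+|y|)/2$. A signal can come close to the usual bound only if it nearly maximizes the linear half. Such signals form a set of small width. They therefore behave typically, and the ReLU switches off a constant fraction of their coordinates. Complete proofs of the three lemmas are in Appendix A.

## 3 Full multilayer result

**Theorem 3.1 (The head is forgotten).** *For every $\epsilon>0$ there are $C,c>0$ such that, for all $n,d,L$ and every fixed unit input $x$, the following hold with probability at least $1-CLe^{-cn}$.*

1. *Simultaneously for all admissible $v\in\mathbb R^n$,*
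$$\angle\big(\mathrm{GBP}(v),\,\mathrm{GBP}(h_L)\big)\le C(\kappa+\epsilon)^L .$$
2. *$\mathrm{GBP}(h_L)$ is a positive multiple of $\alpha x+\sqrt{2/n}\,\xi$, where $|\alpha-\alpha_*|\le\epsilon+0.85^{L-1}$. Here $\xi$ is a standard Gaussian vector in $x^\perp$, independent of all the activations.*

The vector $v$ may depend on the weights and the input in any way. Changing the class, randomizing the head or retraining it on random labels therefore moves the map by an exponentially small angle. Both (a) and (b) fail. By contrast, the ordinary gradient is linear in $v$, so $v$ and $-v$ give opposite maps at every depth. A union bound extends the theorem to any fixed collection of up to $e^{cn/2}$ inputs.

The lower layers need not be exactly random.

**Theorem 3.2 (Robustness to training).** *For every $\epsilon>0$ there are $L_0$ and $\delta,c_0>0$ such that the following holds w.o.p. Consider all networks, with arbitrary heads, whose first $L_0$ matrices satisfy $\|\widehat W_\ell-W_\ell\|\le\delta\sqrt n$. Any two nonzero GBP maps that these networks produce at $x$ are within angle $\epsilon$. If $d\le c_0n$, this holds at all unit inputs $x$ simultaneously.*

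The next theorem shows that $\kappa$ cannot be improved. It also gives small explicit constants for typical classes.

**Theorem 3.3 (Exact law for random classes).** *Let $v,\tilde v$ be independent standard Gaussian vectors, independent of the weights. Fix $L$, and let $n\to\infty$ with $d/n\to\varrho\in(0,\infty)$. Obtain $(\alpha_L,\Delta_L)$ by applying $\mathcal S$ a total of $L$ times, starting from $\alpha_0=\tilde\alpha_0=0$ and $\Delta_0=\sqrt2$. Then, in probability,*

$$\cos\angle(\mathrm{GBP}(v),x)\to\frac{\alpha_L}{\sqrt{\alpha_L^2+2\varrho}},\qquad \left\|\frac{\mathrm{GBP}(v)}{\|\mathrm{GBP}(v)\|}-\frac{\mathrm{GBP}(\tilde v)}{\|\mathrm{GBP}(\tilde v)\|}\right\|\to\Delta_L\sqrt{\frac{2\varrho}{\alpha_L^2+2\varrho}} .$$

*Moreover $0<\Delta_L\le2.2\,(3/4)^L$, and $\Delta_{L+1}/\Delta_L\to\kappa$ as $L\to\infty$.*

The second limit separates the two mechanisms. The square root is small when the first layer is very wide, which is the effect found by Nie et al. The factor $\Delta_L$ is small when the net is deep, even if the map looks nothing like the input. Sixteen layers already give $\Delta_L<0.023$.

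Theorems 3.1 and 3.2 rest on two propositions, proved in Appendix B. A *$\beta$-trajectory* is a sequence of backward signals with

$$b^{(j+1)}=\Lambda_j\,r(M_jb^{(j)})+f_j,\qquad \|f_j\|\le\beta .$$

Here $M_j$ is the matrix of the $j$-th step, and the diagonal $0/1$ matrix $\Lambda_j$ differs from the true mask in at most $\beta n$ places. Write $\Phi^j$ for $j$ consecutive exact steps.

**Proposition 3.4 (Global collapse).** *Fix $\theta>0$. There are $J$ and $\beta>0$ such that w.o.p. the following hold. The reference signal $y=\Phi^J(e_L)$ has alignment within $\theta$ of $\alpha_*$. Every $\beta$-trajectory that starts at a nonnegative unit vector, with at most $\beta n$ nonzero entries on inactive units, is nonzero after $J$ steps and within angle $\theta$ of $y$.*

**Proposition 3.5 (Local contraction).** *Fix $B\ge1$, and fix $\theta>0$ small enough in terms of $B$. Let $y$ be a known nonnegative unit vector on the active units, with $|a(y)-\alpha_*|\le\theta$. W.o.p., $\Phi^By$ has alignment within $\theta$ of $\alpha_*$, and every unit vector $b$ on the active units with $\angle(b,y)\le\theta$ satisfies*

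$$\angle(\Phi^Bb,\Phi^By)\le30B\kappa^B\,\angle(b,y).$$

*Proof of Theorem 3.1.* We may assume $\kappa+\epsilon<1$. Choose $B$ with $30B\kappa^B\le(\kappa+\epsilon)^B$. Take $\theta$ from Proposition 3.5, and then $J$ from Proposition 3.4. By (4) and (1), every admissible $v$ has $\langle x,\mathrm{GBP}(v)\rangle>0$, so all angles are defined. For $L\le J$, part 1 holds by enlarging $C$.

Otherwise, after $J$ steps all signals lie within angle $\theta$ of the reference. Apply Proposition 3.5 to successive blocks of $B$ steps. Fewer than $B$ steps remain. Each is $3$-Lipschitz and, by Lemma 2.2, keeps at least half the norm of the reference. So in layer $1$ all signals are within angle $C(\kappa+\epsilon)^L$ of the normalized reference $y$.

By (1),

$$\sqrt{2/n}\,W_1^Ty=a(y)\,x+\sqrt{2/n}\,(I-xx^T)G_1y, \tag{6}$$

and $G_1$ is independent of $y$ and of the activations. Hence w.o.p. $\|W_1^Ty\|\ge c\sqrt{n+d}$, while $\|W_1\|\le C\sqrt{n+d}$. The last multiplication therefore increases angles to $y$ by at most a constant factor. This proves part 1.

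For part 2, the reference starts with alignment close to $1$. By Lemma 2.2, each step applies $F$ up to an arbitrarily small fixed error. Since $F$ contracts by $0.85$, we get $|a(y)-\alpha_*|\le\epsilon+0.85^{L-1}$. Now use (6). In total we used $O(L)$ events that hold w.o.p. ∎

## 4 Convolutional nets

Let layer $\ell$ have a fixed finite set of positions $P_\ell$. Hidden layers have $n$ channels, and the image $x=h_0$ has a fixed number. Filter offsets are injective maps $\pi_{\ell,k}:P_\ell\to P_{\ell-1}$, for $k\le K$, whose images together cover $P_{\ell-1}$. This allows strides and circular padding. The net computes

$$h_\ell(q)=r\Big(\sum_kW_{\ell,k}\,h_{\ell-1}(\pi_{\ell,k}q)\Big).$$

The entries are $\mathcal N(0,1)$ for $\ell=1$ and $\mathcal N(0,1/n)$ otherwise.

The head is a random linear classifier, with or without average pooling. Precisely, each $v_L(q)$ is a standard Gaussian vector, and these vectors are jointly independent of the weights. GBP sets $b_\ell(q)=\mathbf 1\{h_\ell(q)>0\}\odot r(v_\ell(q))$ and

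$$v_{\ell-1}(q')=\sum W_{\ell,k}^Tb_\ell(q).$$

This sum, and those in (7), run over the pairs $(q,k)$ with $\pi_{\ell,k}q=q'$.

Define the forward scales by $\lambda_1(q)^2=\sum_k\|x(\pi_{1,k}q)\|^2$, assumed positive, and $\lambda_\ell(q)^2=\frac12\sum_k\lambda_{\ell-1}(\pi_{\ell,k}q)^2$. Start from $\mu_L=0$ and $\sigma_L=1$. With $\alpha_\ell=\mu_\ell\lambda_\ell/\sigma_\ell$, put

$$\mu_{\ell-1}(q')=\sum\frac{\sigma_\ell(q)A(\alpha_\ell(q))}{2\lambda_\ell(q)},\qquad \sigma_{\ell-1}(q')^2=\sum\frac{\sigma_\ell(q)^2N(\alpha_\ell(q))^2}{2}. \tag{7}$$

**Theorem 4.1 (Image recovery at every depth).** *For every fixed depth and every pixel $q$, as $n\to\infty$ the GBP map satisfies $v_0(q)/n\to\mu_0(q)\,x(q)$ in probability.*

The gain $\mu_0(q)$ is positive and depends only on the image and the architecture. Neither the class nor the realized weights appear in the limit. The proof is in Appendix C.

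## 5 Conclusions

Guided backpropagation runs the net in reverse, and a reversed random-like net regenerates its own activations. We have shown that this erases the influence of the classifier at the exact rate $\kappa$ per layer, however the classifier was chosen.

The results have limits. The nets have no biases and equal hidden widths. The constants $C$ and $L_0$ produced by our proof are very large, although Theorem 3.3 has small ones. Theorem 3.2 does not cover training that changes the bottom layers substantially. Theorem 4.1 assumes a random head and no max-pooling. A general head on a convolutional net can select a spatial region, and it remains open whether that is all it can do.

# Appendix

## A Complete proofs for one step

For every fixed $\epsilon$, w.o.p. $\|z\|^2=(1\pm\epsilon)n$ and $\|r(z)\|^2=(1\pm\epsilon)n/2$, and likewise for $z'$. We use this without comment. In particular $|a(b)|\le1.5\|b\|$.

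*Proof of Lemma 2.2.* Since $\langle e',Gb\rangle\sim\mathcal N(0,\|b\|^2)$, w.o.p. $s(b)$ is within any fixed tolerance of $a(b)$. By (3), $\Phi b$ is then close in norm to the vector with entries

$$\sqrt{2/n}\;\mathbf 1\{z_i'>0\}\,r\big(a(b)z_i'+(Gb)_i\big).$$

The same holds for $\tilde b$. The triples $(z_i',(Gb)_i,(G\tilde b)_i)$ are i.i.d., with law $\mathcal N(0,1)\otimes\mathcal N(0,Q)$. Each entry of the state of these two vectors is thus an average of i.i.d. subexponential variables, with the mean prescribed by $\mathcal S$. Apply (T7). ∎

*Proof of Lemma 2.3.* By homogeneity take unit signals, so $Y=r(\alpha\zeta+\xi)$ with $\xi$ standard. Rotation invariance gives $\Pr[Y>0]=p(\alpha)$. Integration by parts gives

$$\mathbb E\xi Y=p,\qquad \mathbb E\zeta Y=\alpha p+\sqrt{2/\pi}\,\mathbb E r(\xi)=A .$$

Hence $\mathbb EY^2=\mathbb E(\alpha\zeta+\xi)Y=N^2$. Cauchy–Schwarz gives $0<F\le1$.

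Differentiating, $A'=\mathbb E\zeta^2\mathbf 1\{Y>0\}$ and $N'=F$, so $F'=(A'-F^2)/N$. Cauchy–Schwarz also gives $F^2\le A'\le1$. Thus $F$ and $N$ are increasing. We have $F(0)=\sqrt2/\pi>0.45$ and $N(0.45)>0.95$. Therefore $F'\le0.8/0.95<0.85$ on $[0.45,\infty)$.

For standard Gaussians with correlation $t$, the Hermite expansion and $1-t^k\le k(1-t)$ give

$$\mathbb E\big(f(\xi)-f(\tilde\xi)\big)^2\le2(1-t)\,\mathbb Ef'(\xi)^2 .$$

Apply this with $f=r(\alpha\zeta+\cdot)$ and $2(1-t)=\Delta^2$. It yields $\|Y-\tilde Y\|_{L^2}\le\sqrt p\,\Delta+|\alpha-\tilde\alpha|$. Together with $|N(\alpha)-N(\tilde\alpha)|\le|\alpha-\tilde\alpha|$, this proves (5).

After two steps all alignments lie in $[0.45,1]$, and they then converge geometrically. For $\alpha\ge0$, the function $p$ is concave and positive, so $\alpha/p$ is increasing. Hence

$$\sqrt p/N=\big(1+\alpha^2+\alpha/(\pi p)\big)^{-1/2}$$

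is decreasing there. It is below $0.84$ at $0.45$, so (5) gives $\Delta\to0$ uniformly. ∎

*Proof of Lemma 2.4.* We may take $T$ compact. Write $w=w(T)$.

**Reduction.** W.o.p. $\|G^Te'\|$ is close to $\sqrt n$, and then $|s(b)|\le3\|b\|$ for all $b$. Round $s(b)$ toward zero to a multiple of a small fixed $\epsilon'$. This moves $\Phi b$, and hence changes $\omega(\Phi T)$, by at most $2\epsilon'$. There are boundedly many rounded values. By (T2) it suffices to treat one value $s$ and the set $T_s=\{b\in T:3\|b\|\ge|s|\}$.

Condition on $z'$ and keep only the $k$ active rows. W.o.p. $k=(1\pm\epsilon')n/2$, and at least half of these rows have $z_i'\le1$. For a standard Gaussian $\gamma\in\mathbb R^k$, put

$$X(b)=\sum_{i\le k}\gamma_i\,r\big(sz_i'+(Gb)_i\big).$$

We must bound $(\sqrt2/n)\,\mathbb E_\gamma\sup_{T_s}X$. The function $\mathbb E_\gamma\sup_{T_s} X$ is $R\sqrt k$-Lipschitz in $G$. By (T1), it is enough to prove

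$$\mathbb E\sup_{T_s}X\le\chi\sqrt k\,w+o(n). \tag{8}$$

The supremum of $X$ has variance $O(n)$ by the Poincaré inequality, since its gradient has norm $O(\|z'\|+\|\gamma\|+\|G\|)$. The same is true of the two similar suprema below. So it suffices to prove the bound in (8) with probability tending to one. All $o(\cdot)$ terms in this proof are uniform in $T$.

**Near-maximizers.** Let $\xi=G^T\gamma/\|\gamma\|$, a standard Gaussian vector independent of $\gamma$. Let $m(\xi)=\max_T\langle\xi,b\rangle$, which equals $w+o(\sqrt n)$. For a small constant $\rho$, set

$$S=\{b\in T:\langle\xi,b\rangle\ge m(\xi)-\rho^2w\}.$$

For an independent copy $\xi^\circ$,

$$m(\xi+\rho\xi^\circ)\ge m(\xi)-\rho^2w+\rho\sup_S\langle\xi^\circ,b\rangle .$$

Averaging over $\xi^\circ$ gives $\rho\,w(S)\le\mathbb E_{\xi^\circ}m(\xi+\rho\xi^\circ)-m(\xi)+\rho^2w$. The right side is $2R$-Lipschitz in $\xi$. Its mean is $(\sqrt{1+\rho^2}-1+\rho^2)w\le2\rho^2w$. Thus

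$$w(S)\le2\rho w+o(\sqrt n). \tag{9}$$

**Signals outside $S$.** We have

$$2X(b)=s\langle\gamma,z'\rangle+\|\gamma\|\langle\xi,b\rangle+\sum_i\gamma_i\,\big|sz_i'+(Gb)_i\big| .$$

The first term is $o(n)$. For $b\notin S$, the second is at most $(1-\rho^2)\sqrt k\,w+o(n)$. By (T2), the supremum of the third has mean at most $\mathbb E\sup_T\langle\gamma,Gb\rangle\le\sqrt k\,w$. Hence, outside $S$,

$$X(b)\le(1-\rho^2/2)\sqrt k\,w+o(n).$$

**Signals inside $S$.** We can write

$$G=G'+\frac{\gamma(\xi-\xi')^T}{\|\gamma\|},\qquad \xi'=\frac{G'^T\gamma}{\|\gamma\|},$$

where $\gamma,\xi,G'$ are independent and standard. Then $\xi'$ is standard and independent of $\xi$. By (9), for all $b\in S$,

$$\frac{\langle\xi-\xi',b\rangle}{\|\gamma\|}\le\tau:=\frac{(1+2\rho)w}{\sqrt k}+o(1),$$

where $\tau>0$ can be taken deterministic. The function $t\mapsto\gamma_ir(y+t\gamma_i)$ is nondecreasing. Therefore

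$$X(b)\le\bar X(b):=\sum_i\gamma_i\,r\big(sz_i'+\tau\gamma_i+(G'b)_i\big).$$

Condition on $\xi$, which fixes $S$. The terms of $\bar X$ are now independent. For $b\in S\cap T_s$, Gaussian integration by parts and $|s|\le3\|b\|$ give

$$\mathbb E\bar X(b)=\tau\sum_i\Pr\big[sz_i'+\tau\gamma_i+(G'b)_i>0\big]\le(1-c_1)\tau k,$$

where $c_1=\frac12\Pr[\mathcal N(0,1)>3]$. By (T6), with independent signs $\varepsilon_i$,

$$\mathbb E\sup_{S}(\bar X-\mathbb E\bar X)\le2\,\mathbb E\sup_S\sum_i\varepsilon_i|\gamma_i|(G'b)_i\le2\sqrt k\,w(S).$$

So on $S\cap T_s$,

$$X(b)\le\big[(1-c_1)(1+2\rho)+4\rho\big]\sqrt k\,w+o(n).$$

Take $\rho=c_1/12$. The bracket is then at most $1-c_1/2$, and (8) holds with $\chi=1-\rho^2/2$. ∎

## B Multilayer collapse

Call a set of unit vectors *$\eta$-thin* if it can be covered by $e^{\eta n}$ balls of radius $\eta$.

**Lemma B.1.** *Fix $J$ and $\epsilon>0$. There is $\eta>0$ such that the following holds w.o.p. for every known $\eta$-thin set $T$. For all pairs of $\eta$-trajectories starting in $T$, the state after $J$ steps is within $\epsilon$ of $\mathcal S^J$ applied to the initial state.*

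*Proof.* Fix a small $\epsilon'$. First take one known pair of unit vectors and their exact trajectories. Lemma 2.2 and the uniform continuity of $\mathcal S$ on bounded sets give the claim with error $\epsilon/2$. By (3) and (T5), there is also $\beta>0$ such that, for each $y$ on these trajectories, any $\beta n$ coordinates of $My$ have norm at most $\epsilon'$. These statements fail with probability at most $Ce^{-cn}$.

Choose $\eta\le\min(\epsilon',\beta,c/4)$. Take a $2\eta$-net of $T$ with at most $e^{\eta n}$ points, and apply a union bound to its pairs. Compare an $\eta$-trajectory $b^{(j)}$ with the exact trajectory $y^{(j)}$ of the nearest net point. Then

$$\|b^{(j+1)}-y^{(j+1)}\|\le3\|b^{(j)}-y^{(j)}\|+2\epsilon' .$$

The distance stays below $3^{J+1}\epsilon'$. Taking $\epsilon'$ small completes the proof. ∎

*Proof of Proposition 3.4.* In this proof, $o(1)$ denotes a quantity that w.o.p. is below any prescribed tolerance once $\beta$ is small enough. We choose $\beta$ last.

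After $j$ steps, all trajectories have norm at most $4^j$. Each step differs from an exact step by a bounded $\beta n$-sparse vector plus a vector of norm at most $\beta$. By (T5), such errors change the relevance by $o(1)$, and they form a set with $\omega=o(1)$.

**Step 1: a floor on the norm.** The inactive entries of a starting vector $b$ contribute $o(1)$ to its relevance, so $a(b)\ge-o(1)$.

Suppose $a(b)\le\delta$, for a small constant $\delta$. Then $\sum_{z_i>0}z_ib_i\le\delta\sqrt n$. W.o.p. at most $\sqrt\delta\,n$ units have $0<z_i\le\sqrt\delta$. On the other active units, $b$ has $\ell_1$ norm at most $\sqrt{\delta n}$. At most $\sqrt\delta\,n$ of these entries exceed $1/\sqrt n$, and the rest have Euclidean norm at most $\delta^{1/4}$. Thus $b$ is within $\delta^{1/4}$ of a $(\beta+2\sqrt\delta)n$-sparse vector.

By (T5) and (T3), we can fix an absolute constant $\delta\le1/4$ for which these vectors are thin enough for Lemma B.1, with one step and tolerance $0.01$. Their relevance after one step is then at least $A(-0.01)-0.01>1/4$.

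All other starting vectors have relevance above $\delta$. So by (4), for any fixed $J_1\ge1$, every trajectory has relevance at least $\delta/2$ at time $J_1$. Its norm at that time is at least $\delta/3$.

**Step 2: thinning.** Let $T_j$ be the set of all trajectory values at time $j$. It is known at the next step, and $\omega(T_0)\le1$. Lemma 2.4 gives

$$\omega(T_{J_1})\le\chi^{J_1}+o(1)\le2\chi^{J_1}.$$

By Step 1, normalization is $(6/\delta)$-Lipschitz on $T_{J_1}$. By (T3), for any given $\eta$ the normalized set is $\eta$-thin once $J_1$ is large enough.

**Step 3: merging.** By Lemma 2.3, choose $J_2$ so that $\mathcal S^{J_2}$ brings all alignments within $\theta/2$ of $\alpha_*$ and all angles below $\theta/2$. For unit vectors with alignment in $[-2,2]$, the resulting norms are bounded away from zero. So Lemma B.1, with a small enough tolerance, supplies an $\eta$ for which actual trajectories meet both bounds with $\theta$.

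Choose $J_1$ for this $\eta$. Then choose $\beta\le\eta\delta/3$, small enough for Steps 1 and 2. After normalization at time $J_1$, the remainder of a $\beta$-trajectory is an $\eta$-trajectory. The reference is one of the trajectories considered, so the proposition holds with $J=J_1+J_2$. ∎

*Proof of Proposition 3.5.* Now $o(1)$ denotes a quantity that w.o.p. is below any prescribed tolerance once an auxiliary $\beta$, and then $\theta$, are small enough in terms of $B$.

Put $y_j=\Phi^jy$. By Lemma 2.2 and the contraction of $F$, the alignment of $y_j$ stays within $\theta$ of $\alpha_*$, and $\|y_j\|=N_*^j+o(1)$. Let $P_j$ be the projection onto $y_j^\perp$. As $b\ne y$ ranges over the vectors in the statement, define

$$U_j=\Big\{\pm\frac{P_j\Phi^jb}{\|b-y\|}\Big\},\qquad R_j=\sup_{U_j}\|u\|,\qquad t_j=\sup_{U_j}|a(u)|,\qquad \omega_j=\omega(U_j).$$

Then $R_j\le3^j$, and $R_0,t_0,\omega_0\le1+o(1)$.

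**Linearizing a step.** Let $\hat y=y_j/\|y_j\|$ and $\eta=\|b-y\|\le\theta$. Write $\Phi^jb=\lambda\hat y+\eta u$, where $u\in U_j$ and $\lambda\ge1/2$. By homogeneity,

$$\Phi(\lambda\hat y+\eta u)=\lambda\Phi(\hat y)+\eta\,\Lambda Mu .$$

Here $\Lambda$ is diagonal, vanishes on inactive units, and elsewhere holds divided differences of $r$, which lie in $[0,1]$.

Let $D^*$ be the indicator matrix of the support of $y_{j+1}$. By (3) and (T7), $D^*$ has rank $(p_*+o(1))n/2$, and at most $\beta n/2$ active units have $|(M\hat y)_i|\le\beta/\sqrt n$. At any other unit, $\Lambda$ can differ from $D^*$ only if $|(Mu)_i|\ge\beta/(2\theta\sqrt n)$. Since $\|Mu\|\le3^{j+1}$, there are at most $\beta n/2$ such units when $\theta$ is small. So $\Lambda-D^*$ has at most $\beta n$ nonzero entries.

By (2), the new element of $U_{j+1}$ is

$$P_{j+1}\Big[\sqrt{2/n}\,D^*Gu+\tau(u)\,D^*e'+(\Lambda-D^*)Mu\Big], \tag{10}$$

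where $\tau(u)=a(u)-\sqrt{2/n}\,\langle e',Gu\rangle$.

Condition on $z'$ and $G\hat y$. This fixes $D^*$, $e'$ and $P_{j+1}$. Since $U_j\perp\hat y$, the matrix $G$ still acts on $U_j$ as a fresh Gaussian matrix. We bound the three terms of (10) in turn. The projection does not increase norms or widths.

**First term.** By (T4), its norm is at most $\sqrt{p_*}R_j+\sqrt2\omega_j+o(1)$. Its inner product with a given unit vector is at most $\sqrt2\omega_j+o(1)$ in absolute value. Also

$$\mathbb E_G\,w(D^*GU_j)\le\sqrt{\operatorname{rank}D^*}\;w(U_j),$$

and this width is $\sqrt nR_j$-Lipschitz in $G$. So the term ranges over a set with $\omega\le\sqrt{p_*}\,\omega_j+o(1)$.

**Second term.** By (T4), $|\tau(u)|\le t_j+\sqrt2\omega_j+o(1)$. The term lies on a bounded segment, so it has $\omega=o(1)$. With $\hat y'=y_{j+1}/\|y_{j+1}\|$ we have $D^*\hat y'=\hat y'$, and hence

$$0\le\langle e',P_{j+1}D^*e'\rangle=\|D^*e'\|^2-\langle e',\hat y'\rangle^2\le1-\alpha_*^2+o(1)<\tfrac12 .$$

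**Third term.** It is bounded and $\beta n$-sparse, so it has $\omega=o(1)$. By (T4) and (T5), its norm is at most $\sqrt2\omega_j+o(1)$.

**The recursion.** On vectors supported on the active units, the new relevance equals $(1+o(1))\langle e',\cdot\rangle$. Adding the bounds gives, up to $o(1)$,

$$\omega_{j+1}\le\sqrt{p_*}\,\omega_j,\qquad t_{j+1}\le\tfrac12t_j+4\omega_j,\qquad R_{j+1}\le\sqrt{p_*}R_j+t_j+5\omega_j .$$

Since $\sqrt{p_*}>0.83$, induction gives, again up to $o(1)$,

$$\omega_j\le p_*^{j/2},\qquad t_j\le13\,p_*^{j/2},\qquad R_B\le23B\,p_*^{B/2}.$$

Finally $\|\Phi^Bb\|=N_*^B+o(1)$. The angle between $\Phi^Bb$ and $y_B$ is $o(1)$, and its sine is at most $R_B\|b-y\|/\|\Phi^Bb\|$. Since $\|b-y\|\le\angle(b,y)$, the claim follows. ∎

*Proof of Theorem 3.2.* Apply Proposition 3.4 with $\theta$ a small multiple of $\epsilon$. Put $L_0=J+1$, and regard all higher layers as part of the head. When $d\le n$, we also allow the input to move by $\delta$.

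Let $\hat z_\ell$ be the perturbed pre-activation divided by the unperturbed norm $\|h_{\ell-1}\|$. W.o.p. $\|\hat z_1-z_1\|\le5\delta\sqrt n$, and

$$\|\hat z_\ell-z_\ell\|\le4\|\hat z_{\ell-1}-z_{\ell-1}\|+\delta\sqrt n .$$

So $\|\hat z_\ell-z_\ell\|\le5^\ell\delta\sqrt n$. W.o.p. at most $\beta n/2$ entries of $z_\ell$ lie in $[-\beta/2,\beta/2]$. At most $(2\cdot5^\ell\delta/\beta)^2n$ other entries change sign. The perturbation also adds an error of norm at most $\sqrt2\,\delta\,4^j$ to backward step $j$.

For small $\delta$, every perturbed backward pass, normalized at the top, is therefore a $\beta$-trajectory of the kind covered by Proposition 3.4. It reaches layer $1$ within angle $\theta$ of the unperturbed reference. By the estimates after (6), its map is within angle $C(\theta+\delta)\le\epsilon/2$ of the reference map.

For the last claim, take a union bound over a $\delta$-net of the unit sphere. The net has at most $(3/\delta)^d$ points, which is affordable when $c_0$ is small. ∎

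*Proof of Theorem 3.3.* By the law of large numbers, the state of $\sqrt{2/n}\,(D_Lr(v),D_Lr(\tilde v))$ converges to $\mathcal S$ applied to the initial state. Lemma 2.2 handles the other $L-1$ steps. The two limits then follow from (6), applied to both signals.

The two alignments are equal at every step and increase from $0$ to $\alpha_*$. So (5) gives $\Delta_{j+1}\le\Delta_j\sqrt{p(\alpha_j)}/N(\alpha_j)$, and these factors decrease. At the first four alignments, approximately $0,\ 0.450,\ 0.634,\ 0.697$, they are at most $1,\ 0.84,\ 0.77,\ 0.75$. This gives $\Delta_L\le2.2(3/4)^L$.

If $\Delta>0$, then $Y\ne\tilde Y$ with positive probability, so $\Delta$ stays positive. Finally, write $\xi,\tilde\xi=\sqrt{1-\Delta^2/4}\,g\pm\Delta g'/2$ with independent standard Gaussians $g,g'$. As $(\alpha,\Delta)\to(\alpha_*,0)$,

$$(Y-\tilde Y)/\Delta\to g'\,\mathbf 1\{\alpha_*\zeta+g>0\}$$

almost surely, and the left side is dominated by $|g'|$. Hence $\Delta_{L+1}/\Delta_L\to\sqrt{p_*}/N_*=\kappa$. ∎

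## C Proof for convolutional nets

*Proof of Theorem 4.1.* All error terms are in norm and in probability. Concatenate the filters of layer $\ell$ into one matrix $W_\ell$, and let $H(q)$ be the concatenated patch read by position $q$. Let the columns of $E$ be an orthonormal basis of the span of these patches. There are at most $|P_\ell|$ columns. As in (1), write

$$W_\ell^T=\nu\big(EZ_\ell^T+(I-EE^T)G_\ell\big),$$

where $\nu$ is the standard deviation of the entries, and $Z_\ell,G_\ell$ are independent standard Gaussian matrices. The forward pass depends only on the $Z$'s. The pre-activation at $q$ equals $(\lambda_\ell(q)+o(1))\,z(q)$, where $z(q)=Z_\ell E^TH(q)/\|H(q)\|$.

We prove by downward induction that, for $\ell\ge1$,

$$v_\ell(q)=\mu_\ell(q)h_\ell(q)+\sigma_\ell(q)\xi(q)+o(\sqrt n), \tag{11}$$

where $\xi(q)$ is a standard Gaussian vector independent of the $Z$'s. This holds for $\ell=L$.

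Assume (11), and drop the indices $\ell,q$. Then

$$b=\sigma\,\mathbf 1\{z>0\}\odot r(\alpha z+\xi)+o(\sqrt n).$$

Given the lower layers, the part of row $i$ of $Z_\ell$ orthogonal to $E^TH$ is centered and independent of $(z_i,\xi_i)$. The law of large numbers and $\|Z_\ell\|=O(\sqrt n)$ give

$$\frac1nEZ_\ell^Tb=\frac{\sigma A(\alpha)}2\,\frac{H}{\|H\|}+o(1),\qquad \frac{\|b\|^2}n=\frac{\sigma^2N(\alpha)^2}2+o(1). \tag{12}$$

The matrix $G_\ell$ is independent of the $Z$'s and of all the $b_\ell(q)$.

For $\ell\ge2$ we have $\nu=n^{-1/2}$ and $\|H\|=(\lambda+o(1))\sqrt n$. Since $E$ has bounded rank,

$$W_\ell^Tb=\frac{\sigma A(\alpha)}{2\lambda}H+n^{-1/2}G_\ell b+o(\sqrt n).$$

Now sum the blocks that contribute to a position $q'$. By injectivity they have distinct offsets $k$, so they use disjoint rows of $G_\ell$. Their total noise is conditionally an isotropic Gaussian vector with variance $\sum\|b_\ell(q)\|^2/n$. By (12) and (7), this proves (11) for layer $\ell-1$.

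For $\ell=1$ we have $\nu=1$ and $\|H\|=\lambda$. The patch dimension is fixed, so $G_1b/n\to0$. Then (12) gives $W_1^Tb/n\to\sigma A(\alpha)H/(2\lambda)$. Summing over the patches that contain a pixel proves the theorem. ∎

## D Toolbox

These facts can be found in Vershynin (2018) and Boucheron et al. (2013). For (T4), see Gordon (1985).

**(T1) Gaussian concentration.** A $K$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2K^2}$. For locally Lipschitz $f$, the Poincaré inequality states $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$.

**(T2) Width calculus.** A $1$-Lipschitz map does not increase Gaussian width (Sudakov–Fernique). Width is additive under Minkowski sums. A union of $m$ subsets of the ball of radius $R$ has width at most the largest of their widths plus $CR\sqrt{\log m}$.

**(T3) Sudakov minoration.** A bounded set $T$ can be covered by $\exp(Cw(T)^2/\eta^2)$ balls of radius $\eta$ centered in $T$.

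**(T4) Chevet–Gordon inequality.** For symmetric sets $U,V$ of radii $R_U,R_V$ and a standard Gaussian matrix $G$,

$$\mathbb E\sup_{u\in U,\,v\in V}\langle v,Gu\rangle\le R_Uw(V)+R_Vw(U).$$

The supremum is $R_UR_V$-Lipschitz in $G$, so (T1) applies to it.

**(T5) Sparse vectors.** The $\beta n$-sparse vectors in the unit ball have $\omega\le C\sqrt{\beta\log(e/\beta)}$. Hence, for fixed $\epsilon$ and small enough $\beta$, w.o.p. every $\beta n$ coordinates of a standard Gaussian vector have norm at most $\epsilon\sqrt n$.

**(T6) Symmetrization and contraction.** For independent processes $f_i(b)$ and independent signs $\varepsilon_i$,

$$\mathbb E\sup_b\sum_i\big(f_i(b)-\mathbb Ef_i(b)\big)\le2\,\mathbb E\sup_b\sum_i\varepsilon_if_i(b).$$

If $\phi_i$ is $K_i$-Lipschitz, then $\mathbb E\sup_t\sum_i\varepsilon_i\phi_i(t_i)\le\mathbb E\sup_t\sum_i\varepsilon_iK_it_i$ over any bounded set of vectors $t$.

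**(T7) Bernstein and Vapnik–Chervonenkis inequalities.** An average of $n$ i.i.d. variables of bounded subexponential norm is w.o.p. within any fixed tolerance of its mean. The same holds, simultaneously, for the empirical frequencies of all intersections of at most three half-planes under $n$ i.i.d. points in the plane.
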